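# High-Accuracy Quantum Sampling with Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a density proportional to $e^{-f}$ to total variation error $\delta$, using stochastic gradients whose noise has only a bounded $p$-th moment, $p\in(1,2]$. Classical algorithms need $\Omega(\delta^{-1/(p-1)})$ queries, so even bounded variance rules out a polylogarithmic dependence on $1/\delta$. We show that quantum access to the same gradients removes this barrier exactly at bounded variance.

Let $\kappa$ be the condition number and $s$ the normalized noise level. For $p=2$ and any smooth target satisfying a log-Sobolev inequality, our sampler makes $\tilde O(\kappa\sqrt d+\sqrt\kappa\,d^{1/4}s)$ expected queries, with polylogarithmic dependence on $1/\delta$. We prove that $\Omega(s\log(1/\delta))$ are necessary. For strongly log-concave targets and $\delta$ below an inverse polynomial in $\kappa d$, we determine the complexity up to logarithmic factors. It is $\tilde\Theta\big(s^{\frac p{2(p-1)}}\delta^{-\frac{2-p}{2(p-1)}}\big)$ in expectation for $p<2$, and $\tilde\Theta\big(s^{\frac p{2(p-1)}}\delta^{-\frac1{2(p-1)}}\big)$ under a fixed query budget for $p\le2$. Neither rate depends on $d$ or $\kappa$. The algorithms rest on two quantum mean estimators that turn heavy-tailed noise into bounded noise and into Gaussian noise.

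## 1 Introduction

Our task is to draw a point whose law is within total variation distance $\delta$ of

$$\pi_f(dx)\propto e^{-f(x)}\,dx,\qquad x\in\mathbb R^d. \tag{1}$$

In Bayesian learning, $\nabla f$ is usually available only through noisy estimates [4], and gradient noise in learning problems is often heavy-tailed [5]. We therefore make only the following assumption on the noise.

**Assumption 1.1.** For some $\sigma>0$ and $p\in(1,2]$, the stochastic gradient $G(x)$ satisfies
$$\mathbb E\,G(x)=\nabla f(x),\qquad \mathbb E\|G(x)-\nabla f(x)\|^p\le\sigma^p\qquad\text{for all }x.$$

Let $\beta$ be the Lipschitz constant of $\nabla f$, and let $\alpha\le\beta$ be the strong convexity or log-Sobolev constant. Throughout,
$$\kappa=\beta/\alpha,\qquad s=\sigma/\sqrt\alpha,\qquad q=p/(p-1)\ge2 .$$

A sampler is called *high-accuracy* if its cost is polylogarithmic in $1/\delta$. Chen, Chewi, Daskalakis and Rakhlin [2] gave a high-accuracy sampler for sub-exponential noise. They also proved that light tails are necessary: Assumption 1.1 forces $\Omega(\delta(s/\delta)^q)$ classical queries, which is $\Omega(s^2/\delta)$ at bounded variance. For $p=2$ and fixed dimension, Ou and Wang [3] showed that the optimal expected number of classical queries is $\Theta(\log(1+\kappa)+s^2/\delta)$.

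On the quantum side, Childs et al. [6] accelerated log-concave sampling with essentially exact oracles. Ozgul et al. [7] handled stochastic oracles by placing quantum mean estimators [8, 9] inside Langevin and Hamiltonian Monte Carlo. Their bounds are polynomial in the inverse accuracy and require finite variance. For optimization, Luo et al. [1] recently treated heavy tails. They center and truncate the noise, estimate the truncated mean quantumly, and remove the bias by a multilevel correction.

These works leave open *whether light tails are still necessary for high-accuracy sampling with quantum access, and what the quantum query complexity is under Assumption 1.1*. There are two difficulties. First, the unbiased estimators of [1, 9] control only the $p$-th moment of their error, so a sampler that uses only this guarantee meets the lower bound of [2] again. Second, estimating a $d$-dimensional mean costs a factor $\sqrt d$, which confines the speedups in [1] to low dimension.

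We answer the question by adapting the truncation and multilevel scheme of [1] so that the error becomes light-tailed. Our contributions are as follows; see also Table 1.

- **Two estimators.** `QBHTME` has bounded error and a prescribed small bias. At $p=2$ its expected cost is polylogarithmic in the inverse bias. `QGHTME` has isotropic Gaussian error, and its cost does not depend on the dimension.

- **Lower bounds.** Quantum samplers need $\Omega(\delta(s/\delta)^{q/2})$ queries in expectation, and $\Omega(\sqrt\delta(s/\delta)^{q/2})$ under a fixed budget. At $p=2$ they need $\Omega(s\log(1/\delta))$ in expectation.

- **High accuracy at bounded variance.** The proximal sampler `QPS` requires a log-Sobolev inequality and no convexity. At $p=2$ it improves the dependence on $1/\delta$ exponentially over every classical sampler. With the lower bound, this shows that high accuracy in expected queries is possible if and only if $p=2$.

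- **Optimal rates.** For strongly convex $f$, the adjusted Langevin sampler `QALS` matches both polynomial lower bounds, up to logarithms and an additive term that is polylogarithmic in $1/\delta$.

The exponential separation concerns expected cost, which is the measure used in [3] and the one that governs the total cost of many independent samples. Under a fixed budget, our bounds show that the improvement over the classical rate is quadratic.

**Table 1.** Queries needed for total variation error $\delta$, with $s\ge1$ and $P_0=(\kappa d)^{5q}s^{q/2}$.

| | Reference | Tail index | Queries |
|---|---|---|---|
| Classical | [2] | $p=2$ | $\tilde O(\kappa\sqrt d\,s^2/\delta)$ |
| | [3], fixed $d$, expected | $p=2$ | $\Theta(\log(1+\kappa)+s^2/\delta)$ |
| | [2] | $p\in(1,2]$ | $\Omega(\delta(s/\delta)^q)$ |
| Quantum, expected | **Theorem 4.3** | $p=2$ | $\tilde O(\kappa\sqrt d+\sqrt\kappa\,d^{1/4}s)$ |
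| | **Theorem 3.9** | $p=2$ | $\Omega(s\log(1/\delta))$ |
| | **Theorem 5.3** | $p\in(1,2]$ | $\tilde O(\delta(s/\delta)^{q/2}+P_0)$ |
| | **Theorem 3.9** | $p\in(1,2]$ | $\Omega(\delta(s/\delta)^{q/2})$ |
| Quantum, fixed budget | **Theorem 5.3** | $p\in(1,2]$ | $\tilde O(\sqrt\delta(s/\delta)^{q/2}+P_0)$ |
| | **Theorem 3.9** | $p\in(1,2]$ | $\Omega(\sqrt\delta(s/\delta)^{q/2})$ |

## 2 Preliminaries

The index $p$ is fixed, and constants may depend on it. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$. We write $\mathrm{clip}_c$ for projection onto $[-c,c]$, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. We use the oracles of [1].

**Definition 2.1 (Quantum sampling oracle).** An oracle for a finite-valued random vector $X$ is a unitary satisfying
$$O_X|0\rangle|0\rangle=\sum_v\sqrt{\Pr[X=v]}\;|v\rangle|\psi_v\rangle,$$
where the $|\psi_v\rangle$ are arbitrary unit vectors. A query is one use of $O_X$ or its inverse, possibly controlled.

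**Definition 2.2 (Quantum stochastic gradient oracle).** This is a family of quantum sampling oracles for $G(x)$, measurable in $x$.

Our algorithms choose $x$ classically. Our lower bounds also allow $x$ to be in superposition. One query to $O_X$ gives a classical sample of $X$, or an oracle call for any known function of $X$.

We count only queries. Operations that do not involve the oracle are free, including real arithmetic, Gaussian sampling, and operations on a register $L^2(\mathbb R^d)$. An algorithm may decide by a measurement whether to make another query. It has a *fixed budget* if its query bound holds on every run.

**Lemma 2.3 ([1, Theorems 2.5 and 3.4]).** Let $X\in\mathbb R^d$ have mean $\mu$, with $\|X-\mu\|_{L_p}\le\sigma$. Each of the following succeeds with probability at least $1-\eta$.

(a) The geometric median-of-means [20] of $O(\log(2/\eta))$ samples gives $\zeta$ with $\|\zeta-\mu\|\le\sigma$.

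(b) The estimator `QHTME` gives $\tilde\mu$ with $\|\tilde\mu-\mu\|\le\epsilon$, using $\tilde O(\sqrt d\,(1+\sigma/\epsilon)^{q/2})$ queries.

Part (b) is stated in [1] for $\epsilon<\sigma$; otherwise replace $\sigma$ by $2\epsilon$. We always stop `QHTME` at its query bound. The cost bounds below therefore hold even when a moment hypothesis fails.

**Lemma 2.4 (as stated in [8, Proposition 2.10 and Lemma 2.11]).** Let a circuit $U$, run on $|0\rangle$, raise a flag qubit with probability $P$. Let $\eta\in(0,1/2)$.

(a) For $t\ge1$, a circuit with $O(t\log(1/\eta))$ calls to $U^{\pm1}$ raises the flag with probability $P'$, where $|\sqrt{P'}-t\sqrt P|\le\eta$ whenever $t\sqrt P\le1/2$.

(b) For $t\ge0$, a circuit with $O(t+\log(1/\eta))$ calls maps $|0\rangle$ to within $\eta$ of $e^{itP}|0\rangle$.

Both constructions are black-box, so $U$ may be controlled by a further register.

## 3 Light-Tailed Quantum Estimates of Heavy-Tailed Means

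Our samplers need solutions to two estimation problems. In both, $X$ has mean $\mu$ and $\|X-\mu\|_{L_p}\le\sigma$. The proofs for this section are in Appendix A.

**Problem 3.1.** For real $X$ and $0<b\le r$, output an *$(r,b,\eta)$-estimate*. This is a random variable whose law is within total variation $\eta$ of the law of some $Z'$ with $|Z'-\mu|\le r$ almost surely and $|\mathbb EZ'-\mu|\le b$.

**Problem 3.2.** For $X\in\mathbb R^d$ and $0<b\le\rho$, produce independent draws from $\mathcal N(m,\rho^2I)$, for some $m$ with $\|m-\mu\|\le b$. The vector $m$ need not be known.

### 3.1 Quantum Bounded Heavy-Tailed Mean Estimator

The unbiased estimator of [1] selects level $j$ with probability $2^{-j}$ and runs `QHTME` at accuracy proportional to $2^{-3(p-1)j/(2p)}$. That schedule controls the $p$-th moment of the error. To bound the error itself, we let the accuracy shrink as fast as the selection probability and stop at a finite level.

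> **Algorithm 1:** `QBHTME`$(X,\sigma,r,b,\eta)$
>
> 1. Set $J=\lceil\log_2(r/b)\rceil$ and $\epsilon_i=2^{-i}r/4$. Below, $\mu_i$ is the output of `QHTME` with accuracy $\epsilon_i$ and failure probability $\eta/3$.
> 2. Draw $j\ge1$ with probability $2^{-j}$.
> 3. If $j\le J$, output $\mu_0+2^j(\mu_j-\mu_{j-1})$. Otherwise output $\mu_0$.

**Theorem 3.3.** `QBHTME` solves Problem 3.1 with $\tilde O\big(1+\frac br(\sigma/b)^{q/2}\big)$ expected queries.

**Remark 3.4.** At $p=2$, level $j$ costs about $2^j$ quantum queries against $4^j$ classical ones, and is used with probability $2^{-j}$. This is the source of the exponential gap. Montanaro [14] observed, for search with advice, that a quadratic speedup can become exponential in expectation. Randomized multilevel corrections and refinement on demand are classical ideas [12, 13].

### 3.2 Quantum Gaussian Heavy-Tailed Mean Estimator

The second estimator centers and truncates as in [1]. It then writes the truncated mean into the phase of a Gaussian wave packet. Reading a vector from a linear phase is Jordan's idea [10], applied to means in [8], and Gaussian windows have been used in phase estimation [11]. Here the measurement noise is itself the desired output.

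> **Algorithm 2:** `QGHTME`$(X,\sigma,\rho,b,\eta)$
>
> *Setup.* Obtain $\zeta$ from Lemma 2.3(a). Set $B=b(2\sigma/b)^q$ and $Z=(X-\zeta)\mathbf 1\{\|X-\zeta\|\le B\}$.
>
> *Each draw.*
> 1. Prepare the state $\psi(u)\propto e^{-\|u\|^2}$ in $L^2(\mathbb R^d)$.
> 2. Apply the phase $e^{i\langle u,\mathbb EZ\rangle/\rho}$ approximately, as in Appendix A.2.
> 3. Apply the Fourier transform, measure the frequency $k$, and output $\zeta+\rho k$.

**Theorem 3.5.** The setup uses $O(\log(2/\eta))$ queries. With probability at least $1-\eta$ over the setup, the following hold.

(a) The variable $\tilde X=\zeta+Z$ has a mean $m$ with $\|m-\mu\|\le b$ and $\|\tilde X-m\|_{L_p}\le4\sigma$.

(b) Each draw is within total variation $\eta$ of $\mathcal N(m,\rho^2I)$.

Each draw has a fixed budget of $\tilde O\big(1+\sqrt{b/\rho}\,(\sigma/b)^{q/2}\big)$ queries.

**Corollary 3.6.** Problem 3.1 can be solved with a fixed budget of $\tilde O\big(1+\sqrt{b/r}\,(\sigma/b)^{q/2}\big)$ queries.

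**Remark 3.7.** A draw has Euclidean error about $\rho\sqrt d$. Theorem 3.5 is therefore consistent with the dimension-dependent lower bounds for mean estimation in [1, 8].

### 3.3 Quantum Acceptance Test

Let $(Y_\theta)_{\theta\in[0,1]}$ be real random variables with quantum sampling oracles and means $a(\theta)$. Put $\Lambda=\int_0^1a(\theta)\,d\theta$ and fix $c=1/20$. We want to accept with probability $e^{\Lambda-c}$. We do so by feeding our estimates to the Poisson coin that underlies first-order rejection sampling [2].

> **Algorithm 3:** `QTest`$((Y_\theta),\tau,b)$, for $b\le c/2$
>
> 1. Draw $K\sim\mathrm{Poisson}(2c)$. If $K>\log_2(1/b)$, accept.
> 2. For $i=1,\dots,K$, draw $\theta_i$ uniformly. Compute a $(c/2,b,b)$-estimate for $Y_{\theta_i}$ with moment bound $\tau$, and clip it to $[-c,c]$ to obtain $W_i$.
> 3. Accept with probability $\prod_{i\le K}\frac{c+W_i}{2c}$.

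Call $\theta$ *regular* if $|a(\theta)|\le c/2$ and $\|Y_\theta-a(\theta)\|_{L_p}\le\tau$.

**Lemma 3.8.** The acceptance probability $P$ always satisfies $P\ge0.9$ and
$$\big|P-\min\{1,e^{\Lambda-c}\}\big|\le4b+\int_{\theta\text{ not regular}}(1+|a(\theta)|)\,d\theta .$$
With Theorem 3.3 the test uses $\tilde O(1+b(\tau/b)^{q/2})$ expected queries. With Corollary 3.6 it has a fixed budget of $\tilde O(1+\sqrt b\,(\tau/b)^{q/2})$.

### 3.4 Quantum Lower Bounds on Sampling with Heavy-Tailed Noise

**Theorem 3.9.** Let $d\ge1$, $s\ge1$ and $0<\delta\le10^{-3}$. Suppose that a quantum algorithm has error at most $\delta$ for every $f(x)=\frac\alpha2\|x-x^*\|^2$ with $\|x^*\|\le\alpha^{-1/2}$, and for every oracle satisfying Assumption 1.1.

(a) On some instance, its expected number of queries is $\Omega(\delta(s/\delta)^{q/2})$.

(b) If $p=2$, this expectation is $\Omega(s\log(1/\delta))$.

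(c) If it has a fixed budget, that budget is $\Omega(\sqrt\delta\,(s/\delta)^{q/2})$.

**Remark 3.10.** The hard instances are rare spikes, as in [1, 2]. A sampler has to notice a spike only with small probability, so we refine the hybrid argument [15] to second order and to random stopping times. Hardy's inequality then sums the contributions of all spike sizes on one noiseless instance. That instance does not depend on $\delta$, so exact sampling has infinite expected cost for every $p\le2$.

## 4 Quantum Non-Log-Concave Sampling with Heavy-Tailed Noise

In this section $f$ may be non-convex.

**Assumption 4.1.** The gradient $\nabla f$ is $\beta$-Lipschitz. The target satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|\pi_f)\le\frac1{2\alpha}\mathbb E_\nu\|\nabla\log\frac{d\nu}{d\pi_f}\|^2$. We can sample from a law $\nu_0$ with $\mathrm{KL}(\nu_0\|\pi_f)\le\Delta$.

From now on we rescale space so that $\alpha=1$, $\beta=\kappa$ and $\sigma=s$. The proximal sampler [16] alternates the steps
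$$y\sim\mathcal N(x,hI),\qquad x\sim\pi_{f,y}\propto\exp\Big(-f(\cdot)-\frac{\|\cdot-y\|^2}{2h}\Big). \tag{2}$$

**Lemma 4.2 ([17, Theorem 3]).** After $n$ exact iterations of (2) from $\nu_0$, the law $\nu_n$ satisfies $\mathrm{KL}(\nu_n\|\pi_f)\le(1+h)^{-2n}\Delta$.

We sample $\pi_{f,y}$ by rejection from a Gaussian proposal supplied by `QGHTME`. The method of [2] integrates the gradient along an arc around the center of the proposal. We never learn that center, and estimating it with `QHTME` would cost a factor $\sqrt d$. Instead we use a curve determined by three independent proposals:
$$\gamma_\theta=\sum_{i=1}^3w_i(\theta)x_i,\qquad w_i(\theta)=\frac13+\frac23\cos\Big(\frac{2\pi}3(\theta-i+1)\Big). \tag{3}$$
It runs from $\gamma_0=x_1$ to $\gamma_1=x_2$, and at each $\theta$ its position and velocity are independent.

Set $C_0=3000$. For a sufficiently large absolute constant $C_1$, set
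$$L=\Big\lceil C_1\ln\frac{(2+\Delta+s)\kappa d}\delta\Big\rceil,\qquad h=\frac1{C_0\kappa\sqrt d\,L},\qquad n=\lceil L/h\rceil,\qquad b=\frac\delta{50n}.$$
Every call to `QGHTME` below uses width $\rho=h^{-1/2}$, bias $b_0=\rho/(C_0\sqrt L)$ and $\eta=e^{-L}$.

> **Algorithm 4:** Quantum Proximal Sampler (`QPS`)
>
> Draw $x\sim\nu_0$. Repeat the following $n$ times, then output $x$.
>
> 1. Draw $y\sim\mathcal N(x,hI)$ and set $z=y$.
> 2. Repeat $2L$ times: set up `QGHTME` for $G(z)$, take one draw $g$, and set $z\leftarrow y-hg$.
> 3. Set up `QGHTME` for $G(z)$, with truncated variable $\tilde X$.
> 4. Make up to $L$ attempts, stopping at the first acceptance:
>    - Take three draws $g_i$ and set $x_i=y-hg_i$.
>    - Let $Y_\theta=\langle G(\gamma_\theta)-\tilde X,\dot\gamma_\theta\rangle$, with $G(\gamma_\theta)$ and $\tilde X$ independent.
>    - If `QTest`$((Y_\theta),26s\sqrt{hL},b)$ accepts, set $x\leftarrow x_1$.

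**Theorem 4.3.** Under Assumptions 1.1 and 4.1, the output of `QPS` is within total variation $\delta$ of $\pi_f$. Its expected number of queries is
$$\tilde O\Big(\kappa\sqrt d+\delta\Big(\frac{\sqrt\kappa\,d^{1/4}s}{\delta}\Big)^{q/2}\Big).$$
For $p=2$ this is $\tilde O(\kappa\sqrt d+\sqrt\kappa\,d^{1/4}s)$.

**Comparison with classical samplers.** At $p=2$, the classical expected cost is $\Omega(s^2/\delta)$ already in fixed dimension [3]. Since $2\sqrt\kappa\,d^{1/4}s\le\kappa\sqrt d+s^2$, our bound is also never worse, up to logarithms, than the bound $\tilde O(\kappa\sqrt d+s^2)$ that [2] obtains for sub-exponential noise. It is better when $s^2\gg\kappa\sqrt d$.

## 5 Quantum Log-Concave Sampling with Heavy-Tailed Noise

Theorem 4.3 has the optimal exponents of $s$ and $\delta$. Its noise term still depends on $\kappa$ and $d$, because the error $\delta$ is divided among many tests. For strongly convex $f$, logarithmically many tests suffice.

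**Assumption 5.1.** The function $f$ is $\alpha$-strongly convex, $\nabla f$ is $\beta$-Lipschitz, and the minimizer satisfies $\|x^*\|\le\sqrt{d/\alpha}$.

Again take $\alpha=1$. The underdamped Langevin diffusion
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla f(x_t)\,dt-v_t\,dt+\sqrt2\,dB_t \tag{4}$$
has stationary law $\bar\pi_f=\pi_f\otimes\mathcal N(0,I)$. In stationarity the velocity is independent of the position, so gradient noise along the velocity has no dimension factor. The time needed to mix is also only logarithmic in $\kappa$ and $d$, by the following result.

**Lemma 5.2 (Lu [19, Theorem 2.3], special case).** Let $f$ be $C^\infty$ and $1$-strongly convex, with each derivative of order at least two bounded. The law $\nu_t$ of (4) satisfies $\mathrm{KL}(\nu_t\|\bar\pi_f)\le2e^{-t/26}\,\mathrm{KL}(\nu_0\|\bar\pi_f)$.

We simulate a whole trajectory with estimated forces and test it once. For a sufficiently large absolute constant $C_1$, set
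$$L=\Big\lceil C_1\ln\frac{(2+s)\kappa d}\delta\Big\rceil,\quad V=7\kappa\sqrt{dL},\quad n=\lceil10^6L^3\kappa^2V^4\rceil,\quad h=\frac Ln,\quad r=\kappa hV .$$
Let $\mathcal K=\{x:\|x\|\le4\sqrt{dL}\}$. Write $\Delta x_k$ and $\Delta v_k$ for the increments over $[kh,(k+1)h]$.

> **Algorithm 5:** Quantum Adjusted Langevin Sampler (`QALS`)
>
> Start at $x=0$. Repeat the following $L$ times, then output $x$.
>
> 1. Set $x_0=x$ and draw $v_0\sim\mathcal N(0,I)$.
> 2. For $k=0,\dots,n$, obtain an estimate $g_k$ of $\nabla f(x_{kh})$ from `QHTME`, with accuracy $r$ and failure probability $e^{-L}$. If $k<n$, run (4) on $[kh,(k+1)h]$ with $g_k$ in place of $\nabla f(x_t)$.
> 3. Set $\bar g_k=(g_k+g_{k+1})/2$ and
> $$D=\frac h4\big(\|g_0\|^2-\|g_n\|^2\big)-\frac12\sum_{k<n}\langle g_{k+1}-g_k,\Delta v_k\rangle .$$
> 4. For $t=\theta L\in[kh,(k+1)h)$, let $Y_\theta=\frac12\big(L\langle\bar g_k-G(x_t),v_t\rangle+D\big)$.
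> 5. If $x_L\in\mathcal K$ and `QTest`$((Y_\theta),2sL^{3/2},\delta/50)$ accepts, set $x\leftarrow x_L$.

**Theorem 5.3.** Under Assumptions 1.1 and 5.1, the output of `QALS` is within total variation $\delta$ of $\pi_f$. If the test uses Theorem 3.3, the expected number of queries is
$$\tilde O\big(\delta(s/\delta)^{q/2}+(\kappa d)^{5q}(1+s)^{q/2}\big).$$
If the test uses Corollary 3.6, the algorithm has a fixed budget of
$$\tilde O\big(\sqrt\delta\,(s/\delta)^{q/2}+(\kappa d)^{5q}(1+s)^{q/2}\big).$$

Comparing the two terms in each bound and applying Theorem 3.9 gives the optimal rates.

**Corollary 5.4.** Let $s\ge1$ and $\delta\le10^{-3}$. Under Assumptions 1.1 and 5.1, the quantum query complexity of sampling is

- $\tilde\Theta\big(s^{\frac p{2(p-1)}}\delta^{-\frac{2-p}{2(p-1)}}\big)$ in expectation, if $p<2$ and $\delta\le(\kappa d)^{-10p/(2-p)}$;
- $\tilde\Theta\big(s^{\frac p{2(p-1)}}\delta^{-\frac1{2(p-1)}}\big)$ under a fixed budget, if $p\le2$ and $\delta\le(\kappa d)^{-10p}$.

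**Comparison with [7, 18].** The samplers of [7] have no acceptance step, so their step sizes shrink polynomially with the target error. Testing a whole stochastic-gradient trajectory at once is the idea of AMAGOLD [18], which evaluates $f$ exactly in its test. Our test uses only heavy-tailed gradients along the trajectory.

## 6 Conclusion

With quantum access, bounded variance is the exact moment threshold for high-accuracy sampling in expected queries. We found the optimal exponents of the noise level and the accuracy for every $p\in(1,2]$, both in expectation and under a fixed budget. In the regimes of Corollary 5.4, the bounds are tight in all parameters up to logarithms.

Two things are not settled here. For expected cost at $p=2$, a factor $\sqrt\kappa\,d^{1/4}$ and powers of logarithms separate our noise term from the lower bound. We have also not optimized the additive terms or studied gate complexity.

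## References

[1] B. Luo, C. Liu, J. Allcock, S. Zhang, J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.

[2] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[3] W. Ou, X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

[4] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.

[5] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[6] A. M. Childs, T. Li, J.-P. Liu, C. Wang, R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. NeurIPS, 2022.

[7] G. Ozgul, X. Li, M. Mahdavi, C. Wang. Quantum speedups for sampling and non-convex optimization with stochastic oracles. arXiv:2504.03626, 2025.

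[8] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC, 2022. arXiv:2111.09787.

[9] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS, 2023.

[10] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. Physical Review Letters, 2005.

[11] Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. SODA, 2025.

[12] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[13] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. Random Structures & Algorithms, 2011.

[14] A. Montanaro. Quantum search with advice. TQC, 2010.

[15] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM Journal on Computing, 1997.

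[16] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[17] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

[18] R. Zhang, A. F. Cooper, C. De Sa. AMAGOLD: Amortized Metropolis adjustment for efficient stochastic gradient MCMC. AISTATS, 2020.

[19] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

[20] S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

## A Proofs for Section 3

The following fact is used in all three appendices.

**Lemma A.1.** Let $v\sim\mathcal N(0,I_d)$ and $\ell\ge1$. Let $N$ be an independent random vector with $\|N\|_{L_p}\le\sigma$, where $p\in(1,2]$. Each of the bounds
$$\|v\|\le3\sqrt{d\ell},\qquad\big(\mathbb E_N|\langle N,v\rangle|^p\big)^{1/p}\le3\sigma\sqrt\ell$$
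holds with probability at least $1-e^{-\ell}$ over $v$.

*Proof.* The first function of $v$ is $1$-Lipschitz with mean at most $\sqrt d$. The second is a $\sigma$-Lipschitz seminorm with mean at most $(\mathbb E\|N\|^p\,\mathbb E|v_1|^p)^{1/p}\le\sigma$. Apply Gaussian concentration. ∎

### A.1 Proof of Theorem 3.3

Let $\mu_i'$ be the projection of $\mu_i$ onto $[\mu-\epsilon_i,\mu+\epsilon_i]$, and let $Z'$ be the output computed from these projections. At most three estimates are used, so $Z'$ equals the actual output with probability at least $1-\eta$. We have
$$|Z'-\mu|\le\epsilon_0+2^j(\epsilon_j+\epsilon_{j-1})=r .$$
The expectation telescopes to $\mathbb EZ'=\mathbb E\mu_J'$, which is within $\epsilon_J\le b$ of $\mu$.

By Lemma 2.3(b), the expected cost is
$$\tilde O\Big(\sum_{j=0}^J2^{-j}\big(1+(2^j\sigma/r)^{q/2}\big)\Big).$$
Since $q\ge2$, the factors $2^{j(q/2-1)}$ are nondecreasing in $j$. The claim follows from $2^J\le2r/b$. ∎

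### A.2 Proof of Theorem 3.5 and Corollary 3.6

We first construct the phase by slicing, in the manner of [8].

**Lemma A.2.** Let $H\ge1$, and let $W_u\in[-H,H]$ be a known function of $u$ and $X$. There is a circuit controlled by $u$, using $\tilde O(\sqrt H)$ queries, that maps $|0\rangle$ to within $\eta$ of $e^{i\mathbb EW_u}|0\rangle$ whenever $\mathbb EW_u^2\le H$.

*Proof.* Treat the positive and negative parts separately, inverting the circuit for the negative part. We may thus assume $W=W_u\ge0$. Split $W$ into $W\mathbf 1\{W\le1\}$, for which we set $a=1$, and the slices $W\mathbf 1\{a/2<W\le a\}$ for $a=2,4,\dots$ with $a\le2H$.

For a slice $W'$, one query and a controlled rotation raise a flag with probability $P=\mathbb EW'/a$. We need the phase $e^{iaP}$. Put $t=a/(3\sqrt H)$.

If $t\le1$, Lemma 2.4(b) produces this phase with $\tilde O(a)=\tilde O(\sqrt H)$ queries.

If $t>1$, then $P\le2\mathbb EW^2/a^2\le2H/a^2$, so $t\sqrt P<1/2$. Lemma 2.4(a), with error $\eta'$, gives a flag probability within $2\eta'$ of $t^2P$. Apply Lemma 2.4(b) to the amplified circuit with time $a/t^2$. The error is $O(H\eta')$, and the cost is $\tilde O(t+a/t)=\tilde O(\sqrt H)$.

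There are $O(\log(2H))$ slices. Taking $\eta'$ to be a small constant times $\eta/H^2$ completes the proof. ∎

*Proof of Theorem 3.5.* Rescale so that $\rho=1$, and hence $b\le1$. Condition on $\|\zeta-\mu\|\le\sigma$, so that $\|X-\zeta\|_{L_p}\le2\sigma$. As in [1], truncation gives
$$\|m-\mu\|\le(2\sigma)^pB^{1-p}=b,\qquad\mathbb E\|Z\|^2\le(2\sigma)^pB^{2-p}=bB .$$
Also $\|Z-\mathbb EZ\|_{L_p}\le2\|Z\|_{L_p}\le4\sigma$. This proves (a).

Let $\bar B=\max\{B,1\}$, so that $\|Z\|\le\bar B$ and $\mathbb E\|Z\|^2\le\bar B$. Put $\ell=2\ln(6\bar B/\eta)$ and $H=3\bar B\ell$. Step 2 applies Lemma A.2, with error $\eta/2$, to $W_u=\mathrm{clip}_H\langle u,Z\rangle$.

The density $|\psi|^2$ is that of $u\sim\mathcal N(0,I/4)$. By Lemma A.1 with exponent $2$, we have $\mathbb E_ZW_u^2\le H$ outside a set of $u$ of probability $e^{-\ell}$. Jensen's inequality and the Gaussian tail bound give
$$\mathbb E_u\big(\mathbb E_ZW_u-\langle u,\mathbb EZ\rangle\big)^2\le\bar B^2\,\mathbb E(|u_1|-3\ell)_+^2\le\bar B^2e^{-\ell}.$$
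The state after step 2 therefore differs from $\psi(u)e^{i\langle u,\mathbb EZ\rangle}\otimes|0\rangle$ by at most $\eta/2+(2+\bar B)e^{-\ell/2}\le\eta$ in norm.

The Fourier transform of this ideal state has squared modulus proportional to $e^{-\|k-\mathbb EZ\|^2/2}$. This proves (b). The cost is $\tilde O(\sqrt{\bar B})$, which is the stated bound after undoing the rescaling. ∎

*Proof of Corollary 3.6.* Use one setup and one draw, with width $\rho=r/\sqrt{8\ln(6/\eta)}$, bias $\min\{b,\rho\}$ and error parameter $\eta/3$. Define $Z'$ by conditioning on a successful setup and replacing the draw by $\mathcal N(m,\rho^2)$ conditioned on $[m-r/2,m+r/2]$. This changes the law by at most $\eta$. The interval is symmetric, so $|\mathbb EZ'-\mu|\le b$. Finally, $|Z'-\mu|\le r/2+\rho\le r$. ∎

### A.3 Proof of Lemma 3.8

The test accepts when $K=0$, so $P\ge e^{-2c}\ge0.9$.

Without the cap in step 1, the Poisson generating function gives acceptance probability $e^{\mathbb EW_1-c}\le1$. The cap changes this by at most $\Pr[2^K>1/b]\le e^{2c}b\le2b$.

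For regular $\theta$, the variable $Z'$ of Problem 3.1 lies in $[-c,c]$ and is unchanged by clipping. Hence $|\mathbb E[W_1\mid\theta]-a(\theta)|\le b+2cb\le2b$. For any other $\theta$, this difference is at most $1+|a(\theta)|$. Integrate over $\theta$ and use that $t\mapsto\min\{1,e^{t-c}\}$ is $1$-Lipschitz.

The cost bounds hold because at most $\log_2(1/b)$ estimates are computed. ∎

### A.4 Proof of Theorem 3.9

**Instances.** Take $\alpha=1$. The null instance is $f(x)=\|x\|^2/2$ with $G(x)=x$. Its oracle is the shift $|v\rangle\mapsto|v+x\rangle$.

For an integer $n\ge1$, put
$$\phi=1/n,\qquad w=\sin^2\phi,\qquad B=\tfrac s2w^{-1/p},\qquad\vartheta_n=Bw .$$
Define two further oracles by preceding the shift with a rotation through $+\phi$ or $-\phi$ in the plane spanned by $|0\rangle$ and $|{-Be_1}\rangle$. Both are oracles for $G(x)=x-B\xi e_1$ with $\xi\sim\mathrm{Bernoulli}(w)$, because the sign can be absorbed in the auxiliary state.

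Since $\|B\xi\|_{L_p}=s/2$, Assumption 1.1 holds. The target is $\mathcal N(\vartheta_ne_1,I)$, and
$$\tfrac14sn^{-2/q}\le\vartheta_n\le\tfrac12sn^{-2/q}.$$

Let $Q$ be the number of queries. On the null instance, set $S_t=\Pr_0[Q\ge t]$ and $A_n=\sum_{t\le n}\sqrt{S_t}$. We claim that every event $E$ concerning the output satisfies
$$\tfrac12\big(\Pr\nolimits_+[E]+\Pr\nolimits_-[E]\big)\ge\Pr\nolimits_0[E]-2(A_n/n)^2. \tag{5}$$

**Proof of (5).** Stop the algorithm when it requests query $n+1$, and purify its measurements. Record the decision to make query $t$ in a qubit that is not changed afterwards. Let $\Pi_t$ project onto the branch in which that query is made. The three runs start in the same state and satisfy
$$\Psi_t^0=U_t\Psi_{t-1}^0,\qquad\Psi_t^\pm=U_te^{\pm\phi J_t}\Psi_{t-1}^\pm .$$
Here $U_t$ is unitary, and $J_t=\Pi_tJ_t\Pi_t$ is skew-Hermitian with $\|J_t\|\le1$. This form covers inverse queries, controlled queries and superpositions over $x$. The projector $\Pi_t$ commutes with $U_t,\dots,U_n$, and $\|\Pi_t\Psi_{t-1}^0\|^2=S_t$.

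Let $D_t^\pm=\Psi_t^\pm-\Psi_t^0$. The identity
$$D_t^\pm=U_te^{\pm\phi J_t}D_{t-1}^\pm+U_t(e^{\pm\phi J_t}-I)\Psi_{t-1}^0$$
gives $\|D_t^\pm\|\le\phi A_t$. Expanding along the null evolution instead gives
$$D_n^++D_n^-=\sum_{t\le n}U_n\cdots U_t\chi_t,\qquad\chi_t=\sum_\pm(e^{\pm\phi J_t}-I)\Psi_{t-1}^\pm .$$
The vector $\chi_t$ lies in the range of $\Pi_t$. Substituting $\Psi^\pm_{t-1}=\Psi^0_{t-1}+D^\pm_{t-1}$ and using $\|e^{\phi J_t}+e^{-\phi J_t}-2I\|\le\phi^2$, we obtain
$$\|\chi_t\|\le\phi^2\big(\sqrt{S_t}+2A_{t-1}\big).$$

Let $\Pi$ project onto halting within $n$ queries with output in $E$. It commutes with every $\Pi_t$. Therefore
$$|\langle\Pi\Psi_n^0,D_n^++D_n^-\rangle|\le\sum_{t\le n}\sqrt{S_t}\,\|\chi_t\|\le\phi^2A_n^2 .$$
Expanding the squares and dropping the nonnegative terms $\|\Pi D_n^\pm\|^2$ gives
$$\tfrac12\sum_\pm\|\Pi\Psi_n^\pm\|^2\ge\|\Pi\Psi_n^0\|^2-\phi^2A_n^2\ge\Pr\nolimits_0[E]-S_{n+1}-\phi^2A_n^2 .$$
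The sequence $S_t$ is nonincreasing, so $S_{n+1}\le(A_n/n)^2$. Since $\Pr_\pm[E]\ge\|\Pi\Psi_n^\pm\|^2$, this proves (5).

**Summing over spike sizes.** Put $M=(s/(48\delta))^{q/2}$, so that $M\ge20s^{q/2}$. Consider any integer $n\in[s^{q/2},M]$. Then $48\delta\le sn^{-2/q}\le1$, and in particular $\vartheta_n\le1$.

The event $E=\{x:\langle x,e_1\rangle\le0\}$ has probability $1/2$ under the null target and at most $1/2-\vartheta_n/3$ under the shifted target. By (5), $2(A_n/n)^2\ge\vartheta_n/3-2\delta$. Hence
$$(A_n/n)^2\ge\frac{sn^{-2/q}}{48}\ge\delta. \tag{6}$$

The null oracle does not depend on $n$. Hardy's inequality therefore gives
$$4\,\mathbb E_0Q=4\sum_{t\ge1}S_t\ge\sum_{n\ge1}(A_n/n)^2\ge\frac s{48}\sum_{s^{q/2}\le n\le M}n^{-2/q}.$$
The last sum has at least $M/2$ terms, so $\mathbb E_0Q\ge\delta M/8$. This proves (a). For $q=2$ the sum is at least $\ln(1/(96\delta))\ge\frac13\ln(1/\delta)$, which proves (b).

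Under a fixed budget $Q_{\max}$ we have $A_n\le Q_{\max}$. Taking $n=\lfloor M\rfloor$ in (6) gives $Q_{\max}\ge\sqrt\delta\lfloor M\rfloor$, which proves (c). ∎

## B Proofs for Section 4

**Lemma B.1.** If $\|\nabla f(y)\|\le e^L$, then steps 2–4 of `QPS` produce a point whose law is within total variation $12b+O(Le^{-L})$ of $\pi_{f,y}$.

*Proof.* There are $O(L)$ setups and draws of `QGHTME`. At a cost of $O(Le^{-L})$ in total variation, we may assume that all setups succeed and all draws are exactly Gaussian.

**The proposal.** The map $z\mapsto y-h\nabla f(z)$ contracts by a factor $h\kappa\le1/2$. Its fixed point $z^*$ satisfies $\|y-z^*\|\le2he^L$.

By Lemma A.1, outside an event of probability $2Le^{-L}$, every update in step 2 applies this map with error at most $hb_0+3\sqrt{hdL}\le4\sqrt{hdL}$. After $2L$ updates, $\|z-z^*\|\le9\sqrt{hdL}$. Fix such a $z$ and the setup in step 3.

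The points $x_i$ are now independent draws from $\mathcal Q=\mathcal N(\bar x,hI)$, where $\bar x=y-hm$ and $\|m-\nabla f(z)\|\le b_0$. One more application of the contraction gives $\|\bar x-z^*\|\le6\sqrt{hdL}$, so $\|\bar x-z\|\le15\sqrt{hdL}$.

Let $F(x)=f(x)-\langle m,x\rangle$. Completing the square shows that $d\pi_{f,y}/d\mathcal Q\propto e^{-F}$. In the test,
$$a(\theta)=\langle\nabla F(\gamma_\theta),\dot\gamma_\theta\rangle,\qquad\Lambda=F(x_2)-F(x_1).$$

**The curve.** The weights in (3) satisfy
$$\sum_iw_i=\sum_iw_i^2=1,\qquad\sum_i\dot w_i=\sum_iw_i\dot w_i=0,\qquad\lambda:=\sum_i\dot w_i^2=\frac{8\pi^2}{27}<3 .$$
For each $\theta$ it follows that $\gamma_\theta=\bar x+\sqrt h\,\xi$ with $\xi\sim\mathcal N(0,I)$, and that $\dot\gamma_\theta\sim\mathcal N(0,\lambda hI)$ is independent of $\xi$.

**Regularity.** Smoothness and the choice of $h$ give
$$\sqrt h\,\|\nabla F(\gamma_\theta)\|\le\sqrt h\,b_0+\kappa h\big(15\sqrt{dL}+\|\xi\|\big)=\frac{16+\|\xi\|/\sqrt{dL}}{C_0\sqrt L}.$$
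Given $\xi$, the variable $a(\theta)$ is a centered Gaussian. Hence
$$\mathbb Ee^{\pm80La(\theta)}\le\mathbb E\exp\Big(\frac{19200}{C_0^2}\Big(256L+\frac{\|\xi\|^2}d\Big)\Big)\le e^L\,\mathbb Ee^{\|\xi\|^2/(4d)}\le\sqrt2\,e^L .$$
Since $c/2=1/40$, Markov's inequality yields
$$\mathbb E\big[e^{|a(\theta)|}\mathbf 1\{|a(\theta)|>c/2\}\big]\le4e^{-L}. \tag{7}$$
By Jensen's inequality, $\Lambda$ obeys the same exponential moment bound. So (7) also holds with $\Lambda$ in place of $a(\theta)$.

The centered version of $G(\gamma_\theta)-\tilde X$ has $L_p$ norm at most $5s$, by Theorem 3.5(a). Its law depends on the three proposals only through $\gamma_\theta$. Apply Lemma A.1 conditionally on $\gamma_\theta$. Except with probability $e^{-L}$ over the proposals,
$$\|Y_\theta-a(\theta)\|_{L_p}\le15s\sqrt{3hL}\le26s\sqrt{hL}.$$

**The accepted law.** Lemma 3.8, the last bound and (7) give
$$\varepsilon:=\mathbb E\,|P-e^{\Lambda-c}|\le4b+O(e^{-L}),$$
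where the expectation is over the three proposals.

Since $x_1$ and $x_2$ are independent, the measure $A\mapsto\mathbb E[\mathbf 1_A(x_1)e^{\Lambda-c}]$ is a multiple of $\pi_{f,y}$. The measure $A\mapsto\mathbb E[\mathbf 1_A(x_1)P]$ differs from it by at most $\varepsilon$ on every set and has mass at least $0.9$. An accepted point therefore has law within $2\varepsilon/0.9\le3\varepsilon$ of $\pi_{f,y}$. All $L$ attempts fail with probability at most $10^{-L}$. ∎

### B.1 Proof of Theorem 4.3

Consider the exact chain (2). By Lemma 4.2 and Pinsker's inequality, its output is within $\sqrt{\Delta e^{-L}}\le\delta/4$ of $\pi_f$.

Every iterate has relative entropy at most $\Delta$. By Talagrand's inequality, which follows from the log-Sobolev inequality, it is within Wasserstein distance $\sqrt{2\Delta}$ of $\pi_f$. Integration by parts gives $\mathbb E_{\pi_f}\|\nabla f\|^2\le\kappa d$. In every iteration, therefore,
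$$\mathbb E\|\nabla f(y)\|\le\sqrt{\kappa d}+\kappa\sqrt{2\Delta}+\kappa\sqrt{hd}.$$
For large $C_1$, Markov's inequality shows that $\|\nabla f(y)\|\le e^L$ in all $n$ iterations, except with probability $\delta/4$.

Couple `QPS` to the exact chain one iteration at a time. By Lemma B.1, the further probability of disagreement is at most $12nb+O(nLe^{-L})\le\delta/2$. The total error is at most $\delta$.

In one iteration, the Gaussian draws cost $\tilde O(1+(s\sqrt h)^{q/2})$ queries. An oracle call for $Y_\theta$ uses two gradient queries, so the tests cost $\tilde O(1+b(s\sqrt h/b)^{q/2})$ in expectation. The second bound dominates the first because $b\le1$ and $q\ge2$. Multiply by $n$, and use
$$n=\tilde O(\kappa\sqrt d),\qquad nb=\delta/50,\qquad\sqrt h/b=\tilde O(\sqrt\kappa\,d^{1/4}/\delta).\qquad∎$$

## C Proofs for Section 5

Let $\pi_{\mathcal K}$ be $\pi_f$ conditioned on $\mathcal K$. Strong log-concavity gives $\mathbb E_{\pi_f}\|x-x^*\|\le\sqrt d$ and Gaussian concentration, so $\pi_f(\mathcal K^c)\le e^{-L}$.

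A *proposal* is the path together with the estimates $g_0,\dots,g_n$. Integrating the mean of $Y_\theta$ gives
$$2\Lambda=f(x_0)-f(x_L)+\sum_{k<n}\langle\bar g_k,\Delta x_k\rangle+D. \tag{8}$$

**Lemma C.1 (Reversibility).** Consider the kernel on $\mathcal K$ that accepts a proposal with probability $e^{\Lambda-c}\,\mathbf 1\{|\Lambda|\le c,\ x_L\in\mathcal K\}$. It preserves $\pi_{\mathcal K}$.

*Proof.* Let $\mathbb W$ be the $\sigma$-finite law of (4) with zero force, started from Lebesgue measure times $\mathcal N(0,I)$. Given the path, attach independent marks $g_k$ with the law of the `QHTME` output at $x_{kh}$.

Let $\mathcal R$ map the path to $(x_{L-t},-v_{L-t})$ and reverse the order of the marks. This map preserves $\mathbb W$. Indeed, the velocity is a stationary Ornstein–Uhlenbeck process, which is reversible and symmetric in sign, and Lebesgue measure is translation invariant.

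Under $\mathbb W$, the Brownian increment on interval $k$ is $(\Delta v_k+\Delta x_k)/\sqrt2$. Apply the Cameron–Martin formula on each interval in turn. The proposal started from $\pi_f$ has density
$$\omega\propto\exp\Big(-f(x_0)-\sum_{k<n}\Big[\tfrac12\langle g_k,\Delta v_k+\Delta x_k\rangle+\tfrac h4\|g_k\|^2\Big]\Big)$$
with respect to $\mathbb W$.

In this formula, reversal replaces $x_0$ by $x_L$ and $(g_k,\Delta v_k,\Delta x_k)$ by $(g_{k+1},\Delta v_k,-\Delta x_k)$. Comparing with (8) gives $\omega\circ\mathcal R=e^{2\Lambda}\omega$. Thus both $|\Lambda|$ and $e^\Lambda\omega=\sqrt{\omega\,(\omega\circ\mathcal R)}$ are invariant under $\mathcal R$. The measure of accepted moves with $x_0\in\mathcal K$ is therefore symmetric in $(x_0,x_L)$, which is detailed balance. ∎

**Lemma C.2 (Mixing).** Start the exact diffusion (4) at any $x\in\mathcal K$, with $v_0\sim\mathcal N(0,I)$. Then $x_L$ is within total variation $0.01$ of $\pi_f$.

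*Proof.* First suppose that $f$ is as smooth as Lemma 5.2 requires. Switch off the force during $[0,t_0]$, where $t_0=e^{-L}$. By Girsanov's theorem, the modified path has relative entropy $O(t_0\kappa^2dL)$ with respect to the exact one.

At time $t_0$ the modified process is Gaussian with mean $(x,0)$. In each coordinate, the covariance of position and velocity has bounded entries and determinant $\Omega(t_0^3)$. Its differential entropy is therefore at least $-O(dL)$. We also have
$$\tfrac12\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac\kappa2\|x-x^*\|^2 .$$
Together these bound its relative entropy with respect to $\bar\pi_f$ by $O(\kappa dL)$.

By Lemma 5.2, the relative entropy at time $L$ is $O(\kappa dLe^{-L/26})$. For large $C_1$, two applications of Pinsker's inequality prove the claim.

For general $f$, apply this argument to $f*\mathcal N(0,\varepsilon^2I)$. This function satisfies Lemma 5.2 and has the same convexity and smoothness constants. As $\varepsilon\to0$, it and its gradient converge uniformly to $f$ and $\nabla f$. The targets converge in total variation, and so do the path laws, by Girsanov's theorem. ∎

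Let $\mathcal A$ be the path event
$$\sup_{t\le L}\|v_t\|\le V,\qquad\sup_{t\le L}\|\nabla f(x_t)\|\le V,\qquad\max_k\|\Delta v_k\|\le V\sqrt h .$$
Let $\mathcal E$ be the event that $\mathcal A$ holds and every $g_k$ has error at most $r$.

**Lemma C.3 (Comparison).** Let $\mathbb Q$ and $\mathbb P$ be the laws of the proposal and of the exact diffusion, with the same initial law on $\mathcal K$ and $v_0\sim\mathcal N(0,I)$.

(a) $\mathbb Q(\mathcal E^c)\le e^{-L/3}$.

(b) The two path laws are within total variation $0.005+e^{-L/3}$.

(c) $\mathbb Q(A)\le2\sqrt{\mathbb P(A)}+e^{-L/3}$ for every path event $A$.

(d) On $\mathcal E$, $|a(\theta)|\le c/2$ for all $\theta$.

*Proof.* Let $H_t=f(x_t)-f(x^*)+\|v_t\|^2/2$. Under $\mathbb P$, Itô's formula gives
$$H_t-H_0-t\,d=\sqrt2\int_0^t\langle v_u,dB_u\rangle-\int_0^t\|v_u\|^2\,du .$$
The exponential of this expression is a nonnegative local martingale. The expression therefore stays below $L$, except with probability $e^{-L}$.

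By Lemma A.1, $H_0\le17\kappa dL$ except with probability $e^{-L}$. On these two events $H_t\le19\kappa dL$ for all $t\le L$. Since $\|v_t\|^2\le2H_t$ and $\|\nabla f(x_t)\|^2\le2\kappa H_t$, the first two conditions of $\mathcal A$ hold.

Except with a further probability $ne^{-L}$, every Brownian increment has norm at most $3\sqrt{hdL}$. Then $\|\Delta v_k\|\le2hV+3\sqrt{2hdL}\le V\sqrt h$. Hence $\mathbb P(\mathcal A^c)\le(n+2)e^{-L}$.

Define an auxiliary law $\tilde{\mathbb Q}$ by changing the proposal in two ways. Project each $g_k$ onto the ball of radius $r$ around $\nabla f(x_{kh})$, and switch to the exact force once $\|v_t\|$ exceeds $V$. The auxiliary force is always within $r+\kappa hV=2r$ of $\nabla f(x_t)$.

Represent the randomness of the estimates by independent seeds. Girsanov's theorem gives
$$\mathbb E_{\mathbb P}\big(d\tilde{\mathbb Q}/d\mathbb P\big)^2\le e^{2r^2L}\le1+10^{-4}.$$
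By Cauchy–Schwarz, the path laws of $\tilde{\mathbb Q}$ and $\mathbb P$ are within total variation $0.005$, and $\tilde{\mathbb Q}(A)\le2\sqrt{\mathbb P(A)}$.

Run the proposal and the auxiliary process with the same randomness. They agree, and $\mathcal E$ holds, unless an estimate fails or the auxiliary path violates $\mathcal A$. For large $C_1$, this has probability at most
$$(n+1)e^{-L}+2\sqrt{(n+2)e^{-L}}\le e^{-L/3}.$$
This proves (a), (b) and (c).

On $\mathcal E$ we have $\|g_k\|\le2V$ and $\|g_{k+1}-g_k\|\le3r$. On interval $k$ we also have $\|\bar g_k-\nabla f(x_t)\|\le2r$. Consequently
$$2|a(\theta)|\le2LrV+hV^2+\tfrac32nrV\sqrt h\le5L\kappa V^2\sqrt h\le0.005,$$
which proves (d). ∎

### C.1 Proof of Theorem 5.3

Let $\mathsf K$ be the kernel of one iteration of `QALS`, and put $b=\delta/50$.

**Contraction.** By Lemmas C.2 and C.3(b), the proposed endpoint from any $x\in\mathcal K$ is within total variation $0.02$ of $\pi_{\mathcal K}$. It leaves $\mathcal K$ with probability at most $0.02$. By Lemma 3.8, the test rejects with probability at most $0.1$, whether or not its moment bound holds.

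Thus $\mathrm{TV}(\mathsf K(x,\cdot),\pi_{\mathcal K})\le1/4$ for all $x\in\mathcal K$. It follows that $\mathsf K$ contracts total variation by a factor $1/2$.

**Approximate invariance.** Start from $\pi_{\mathcal K}\le2\pi_f$. For the exact diffusion started from $\bar\pi_f$, the velocity $v_t$ is standard Gaussian and independent of $x_t$. By Lemma A.1, for each fixed $t$ the bound
$$\big(\mathbb E_G|\langle G(x_t)-\nabla f(x_t),v_t\rangle|^p\big)^{1/p}\le3s\sqrt L$$
fails with probability at most $2e^{-L}$ under $\mathbb P$. By Lemma C.3(c), it fails with probability $O(e^{-L/3})$ under $\mathbb Q$.

When this bound and $\mathcal E$ both hold, $\theta=t/L$ is regular. On $\mathcal E$ we also have $|a(\theta)|\le c/2$ for all $\theta$, and hence $|\Lambda|\le c/2$. By Lemma 3.8, Lemma C.3(a) and Fubini's theorem, the actual acceptance probability differs from that of Lemma C.1 by at most $4b+O(e^{-L/3})$ in expectation. Therefore
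$$\mathrm{TV}(\pi_{\mathcal K}\mathsf K,\pi_{\mathcal K})\le4b+O(e^{-L/3}).$$

Combining this with the contraction, the output after $L$ iterations is within
$$2^{-L}+8b+O(e^{-L/3})+e^{-L}\le\delta$$
of $\pi_f$.

**Cost.** We have $n=\tilde O(\kappa^6d^2)$ and $1/r=\tilde O(\kappa^4d^{3/2})$. By Lemma 2.3(b), all proposals together have a fixed budget of
$$\tilde O\big(n\sqrt d\,(1+s/r)^{q/2}\big)=\tilde O\big((\kappa d)^{5q}(1+s)^{q/2}\big).$$
There are at most $L$ tests, each with $\tau=\tilde O(s)$ and $b=\delta/50$. By Lemma 3.8, they cost $\tilde O(1+\delta(s/\delta)^{q/2})$ in expectation with Theorem 3.3. With Corollary 3.6 they have a fixed budget of $\tilde O(1+\sqrt\delta\,(s/\delta)^{q/2})$. ∎
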